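# When is a trained deep equilibrium model still a deep network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear deep equilibrium model (DEQ) $y=\Gamma_1x+\Gamma_2y$ is the limit of a weight-tied network only when the feedback matrix $\Gamma_2$ has spectral radius below one. Gradient flow is known to keep $I-\Gamma_2$ invertible and to reach zero risk. We ask which feedback matrix it selects. We show that training accumulates a rotation, the holonomy of Bures–Wasserstein parallel transport, which the conservation law does not detect. As a result, exact gradient flow from zero, on noiseless data and with only two states, can converge to a model whose forward iteration diverges for every amount of damping. We then determine the size of this effect. For targets of norm at most $\varepsilon$, state dimension $m$ and input condition number at most $\kappa$, the worst-case spectral radius is, up to absolute constants,
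$$\min\bigl\{1,\ \varepsilon^2+\varepsilon^4\log\min(m,\,1+\log\kappa)\bigr\}.$$
In particular, the critical target norm for instability is of order $(\log m)^{-1/4}$. For targets of norm below one, Jacobian-free backpropagation ends with no rotation and always selects a contraction.

## 1 Introduction

A DEQ (Bai et al., 2019) outputs a fixed point of one layer. It is called infinitely deep because repeating the layer is supposed to converge to that fixed point. Implicit differentiation does not use this convergence, so training has no evident reason to preserve it.

Dandapanthula and Ramdas (2025) study the linear DEQ $y=\Gamma_1x+\Gamma_2y$. They find a matrix conservation law and deduce that gradient flow avoids the singular set $\det(I-\Gamma_2)=0$ and learns any linear target. For a scalar state initialized at zero, this also gives $0\le\Gamma_2<1$, so the layer can still be iterated. For a vector state, the law determines $I-\Gamma_2$ at the end of training only up to a rotation, and eigenvalues may travel around the point $1$ without meeting it. This suggests three questions.

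- **Q1:** Can exact gradient flow from zero end at a model whose forward iteration diverges? Which rotations can occur?
- **Q2:** How small must the target be to prevent this, given the width and the conditioning of the inputs?
- **Q3:** Does the same rotation arise when the Jacobian inverse is dropped from the backward pass?

We answer Q1, answer Q2 up to absolute constants, and answer Q3 for targets of norm below one. Section 2 gives background, Section 3 states the main results, and Section 4 treats Jacobian-free backpropagation (JFB). Appendix A contains an explicit example, and Appendices B–D contain the proofs.

### 1.1 Contributions

- We identify the rotation learned by gradient flow with parallel transport along an increasing path of positive definite matrices.
- Near $\Gamma_2=I$, we show that every matrix with $\det(I-\Gamma_2)>0$ is approximated by trained feedback matrices, for every $m\ge2$.
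- We prove matching upper and lower bounds on the worst-case feedback in terms of the target norm, the width and the condition number. The upper bound holds throughout training.
- We identify the limit of JFB for targets of norm below one. It is a symmetric contraction and does not depend on the input covariance.

### 1.2 Related work

**Gradient flow for DEQs.** The closest work is Dandapanthula and Ramdas (2025), whose model, conservation law and convergence theorem we use. They identify the limiting parameters only for a scalar state. Kawaguchi (2021) builds contraction into the parameterization, Ling et al. (2023) preserve it through overparameterization, and Wu et al. (2024) study the implicit bias of diagonal linear DEQs. We leave a full feedback matrix unconstrained.

**Stability of training.** Bai et al. (2021) observe that equilibria become harder to compute during training, and Geng et al. (2021) observe that the backward rule affects the spectral radius. Winston and Kolter (2020) and Pethick (2026) enforce stability by design. We give a mechanism for instability that needs no noise, nonlinearity, discretization or solver error.

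**Conservation laws and holonomy.** Marcotte et al. (2023) study which quantities gradient flow conserves. Li et al. (2022) show that commuting parameterizations have a path-independent implicit bias, and Dong and Cheng (2026) describe gradient flow as a horizontal lift. The transport we use is due to Uhlmann (1986). Abdelgalil and Georgiou (2024) study it in optimal transport and show that its holonomy group is $SO(m)$ when the path is unrestricted. Our paths must be increasing and, for small targets, stay near the identity. We know of no earlier holonomy bounds under these constraints.

**Tools from operator theory.** Our logarithm has the same origin as the one in triangular truncation (Kwapień and Pełczyński, 1970), and we obtain it by Rademacher–Menshov chaining. The lower bound uses the diagonalization of the finite Hilbert transform by Koppelman and Pincus (1959). The comparison between training and transport follows the idea of smooth perturbations (Kato, 1966).

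### 1.3 Notation

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, $\rho$ for the spectral radius, and $[Z_1,Z_2]=Z_1Z_2-Z_2Z_1$. The constants $c,C>0$ are absolute unless stated otherwise. For $P\succeq I$, let
$$\mathcal L_P(Z)=PZ+ZP,\qquad \mathcal L_P^{-1}(Z)=\int_0^\infty e^{-xP}Ze^{-xP}\,dx .$$
The map $\mathcal L_P^{-1}$ preserves the semidefinite order, has norm at most $1/2$, and commutes with multiplication by $P$ on either side.

## 2 Background

A *problem* consists of a target $\Xi\in\mathbb R^{m\times d}$ and an input covariance $\Sigma=\mathbb E[XX^\top]\succ0$. The input dimension $d$ is arbitrary. Put
$$A=I-\Gamma_2,\quad W=A^{-1}\Gamma_1,\quad D=W-\Xi,\quad K=I+WW^\top,\quad L=I+W^\top W.$$
The risk is $R=\operatorname{tr}(D\Sigma D^\top)$. We run $\Gamma'=-\frac12\nabla R$, that is,
$$\Gamma_1'=-A^{-\top}D\Sigma,\qquad A'=A^{-\top}D\Sigma W^\top. \tag{1}$$
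Unless stated otherwise, $\Gamma_1(0)=0$ and $\Gamma_2(0)=0$.

Dandapanthula and Ramdas (2025, Section 3.1) prove that, whenever $A(0)$ is invertible, the flow exists for all time, conserves $AA^\top+\Gamma_1\Gamma_1^\top$, and converges to a limit with $A^\infty$ invertible and $W^\infty=\Xi$. From zero initialization, conservation gives
$$A^\top A=K^{-1},\qquad W'=-KD\Sigma L,\qquad A'=-AW'W^\top K^{-1}. \tag{2}$$
Thus $\|\Gamma_2\|\le2$, and $A^\infty=O^\top(I+\Xi\Xi^\top)^{-1/2}$ for some $O\in SO(m)$. If $m=1$, then $O=I$. The same holds if $\Sigma=I$, since the flow then stays diagonal in the singular bases of $\Xi$.

The forward iteration with damping $\lambda>0$, started at $y=0$, has iterates
$$\bigl(I-((1-\lambda)I+\lambda\Gamma_2^\infty)^j\bigr)\Xi x.$$
If $\Xi$ is onto and $\Gamma_2^\infty$ has an eigenvalue of real part above one, these diverge for every $\lambda>0$ and Lebesgue-almost every $x$. A linear solver can still find the equilibrium, but it is no longer the output of a deep network.

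An *increasing path* is a locally Lipschitz path of symmetric matrices $P(t)$ with initial value $I$, with $P'\succeq0$, and with finite length $\operatorname{len}(P)=\int\|P'\|\,dt$. *Parallel transport* along it is the solution, with initial value $I$, of
$$F'=VF,\qquad V=\mathcal L_P^{-1}(P')\succeq0. \tag{3}$$
It satisfies $FF^\top=P$, since both sides solve $Z'=VZ+ZV$. We write $P_{\rm end}$ for the endpoint of $P$ and $\mathcal T(P)$ for the final value of $F^{-1}$. The latter is unchanged by reparameterization.

## 3 Feedback matrices selected by gradient flow

### 3.1 Training as parallel transport

First, every increasing path can be encoded in a problem.

**Proposition 1 (Training realizes transport).** *For every increasing path $P$ and every $\eta>0$, there is a problem with $I+\Xi\Xi^\top=P_{\rm end}$ and $\|A^\infty-\mathcal T(P)\|<\eta$.*

The proof (Appendix C.1) gives the input features widely separated variances, so that they are learned one at a time. Each new feature performs one Euler step of (3).

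Conversely, small targets are learned by transport whatever the covariance. Define the *ridge path*
$$P(t)=I+\Xi\,t\Sigma(I+t\Sigma)^{-1}\Xi^\top,\qquad t\ge0. \tag{4}$$

**Proposition 2 (Training follows the ridge path).** *There is $c_0>0$ with the following property. Suppose $\|\Xi\|\le\varepsilon$ and $\Sigma$ has condition number at most $\kappa$. Let $n=\min\{m,1+\log\kappa\}$, and assume $\varepsilon^4\log(2n)\le c_0$. Then the ridge path has length at most $Cn\varepsilon^2$, and transport along it satisfies*
$$\sup_{t\ge0}\|A(t)-F(t)^{-1}\|\le C\varepsilon^2 .$$

The error does not grow with $n$, although the rotation does. The proof (Appendix C.2) shows that the two evolutions dissipate comparable energies and then pairs one against the other.

### 3.2 Unstable limits

**Theorem 3 (Every rotation can be learned).** *Let $m\ge2$ and $s_0=e^{-10\pi/3}/3$. If $\det A_*>0$ and $\|A_*\|\le s_0$, then for every $\eta>0$ there is a problem with*
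$$I+\Xi\Xi^\top=(A_*^\top A_*)^{-1},\qquad \|\Gamma_2^\infty-(I-A_*)\|<\eta.$$

Since $\det A(t)>0$ along the flow, the determinant condition cannot be removed. For $m=2$, the choice $A_*=-s_0I$ puts both eigenvalues of $\Gamma_2^\infty$ to the right of $1$. The proof (Appendix D.1) computes transport along a spiral.

The targets in Theorem 3 are large. In a wide model, they may instead be arbitrarily small.

**Theorem 4 (Small targets can be unstable).** *Let $0<\varepsilon\le1$ and $m\ge\exp(C\varepsilon^{-4})$. There are $d\ge m$ and $\Sigma\succ0$ such that, for the target $x\mapsto\varepsilon(x_1,\dots,x_m)$, the matrix $\Gamma_2^\infty$ has an eigenvalue of real part greater than $2-\varepsilon^2$.*

This is nearly the largest value that conservation permits. With white inputs, the same target gives $\|\Gamma_2^\infty\|\le\varepsilon^2/2$. The proof (Appendix D.2) uses a spiral generated by the finite Hilbert transform.

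### 3.3 The sharp bound

**Theorem 5 (Worst-case feedback).** *Let $\varepsilon>0$, $m\ge1$, $\kappa\ge1$, and $n=\min\{m,1+\log\kappa\}$. Every problem with $m$ states, $\|\Xi\|\le\varepsilon$ and condition number at most $\kappa$ satisfies*
$$\sup_{t\ge0}\|\Gamma_2(t)\|\le C\min\{1,\ \varepsilon^2+\varepsilon^4\log n\}.$$
*Some such problem satisfies*
$$\rho(\Gamma_2^\infty)\ge c\min\{1,\ \varepsilon^2+\varepsilon^4\log n\}.$$

The proof is in Appendix D.3. Transport along a straight line from $I$ produces no rotation, and each dyadic refinement of this line toward the ridge path contributes at most $C\varepsilon^4$.

**Corollary 6 (Critical target norm).** *For $m\ge2$, the infimum of $\|\Xi\|$ over problems with $\rho(\Gamma_2^\infty)\ge1$ lies between $c(\log m)^{-1/4}$ and $C(\log m)^{-1/4}$.*

The lower bound is Theorem 5. The upper bound is Theorem 4 for large $m$ and Theorem 3 for bounded $m$.

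Theorem 5 is also a stability guarantee. For a sufficiently small target, the layer remains a contraction throughout training unless the width is exponential, and the condition number doubly exponential, in $\varepsilon^{-4}$.

### 3.4 Gradient descent

**Corollary 7 (Instability is robust).** *If a problem has $\rho(\Gamma_2^\infty)>1$, then so does the limit of gradient descent for all nearby $(\Xi,\Sigma)$, all initializations near zero, and all sufficiently small step sizes.*

The proof is in Appendix D.4. In particular, the conclusion holds with high probability for empirical risk on a large noiseless sample.

## 4 Jacobian-free backpropagation

JFB (Fung et al., 2022) omits the factor $A^{-\top}$ from (1), giving $\Gamma_1'=-D\Sigma$ and $A'=D\Sigma W^\top$.

**Proposition 8 (JFB selects no rotation).** *If $\|\Xi\|<1$, then for every $m$ and every $\Sigma\succ0$, the JFB flow from zero exists for all time, $W\to\Xi$, and*
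$$\Gamma_2(t)\to I-(I+\Xi\Xi^\top)^{-1/2}.$$

The proof (Appendix D.5) uses an additional conservation law: the matrix $A+\Gamma_1\Xi^\top$ stays symmetric. On the problems of Theorem 4 with $\varepsilon<1$, both methods learn the target exactly. JFB ends with spectral radius at most $\varepsilon^2/2$, while the exact gradient ends with spectral radius above $2-\varepsilon^2$.

## 5 Conclusion

Exact gradient flow keeps a linear DEQ well posed but need not keep it a deep network. The obstruction is a rotation determined by the order in which features are learned, and we have found its worst-case size up to constants. Our constructions from zero initialization use many inputs and ill-conditioned covariances. Theorem 5 shows that ill-conditioning is necessary for small targets. We do not know whether it is necessary for large ones, and we have not treated nonlinear layers.

## Appendix A: An explicit example

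If the input weights start away from zero, the rotation appears even with white data. Take $m=d=2$, $\Sigma=I$, $\Gamma_2(0)=0$ and $\Gamma_1(0)=2I$. Let $\Xi$ be twice the rotation by $\pi/2$.

The flow (1) preserves scaled rotations, so we identify $A$ and $W$ with complex numbers $a$ and $w$. Then
$$w'=-\frac{1+|w|^2}{|a|^2}(w-2i),\qquad \frac{a'}{a}=-\frac{\bar w\,w'}{1+|w|^2}.$$
Thus $w$ follows the segment from $2$ to $2i$, and $a^\infty=e^{-i\theta}$ with
$$\theta=\int_{-\sqrt2}^{\sqrt2}\frac{\sqrt2\,dx}{3+x^2}=2\sqrt{2/3}\,\arctan\sqrt{2/3}\approx1.118 .$$
The risk tends to zero, while $\rho(\Gamma_2^\infty)=2\sin(\theta/2)\approx1.06$.

## Appendix B: Proofs for parallel transport

### B.1 Varying the path

**Lemma 9.** *Let $P_0,P_1$ be increasing paths on the same interval with a common endpoint $P_{\rm end}\preceq kI$. Put $P=(1-\theta)P_0+\theta P_1$ and $Q=\mathcal L_P^{-1}(P_1-P_0)$. Then*
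$$\partial_\theta\mathcal T(P)=-2\Bigl(\int F^\top\mathcal L_P^{-1}([V,Q])F\,dt\Bigr)\mathcal T(P). \tag{5}$$
*In particular,*
$$\|\mathcal T(P_0)-\mathcal T(P_1)\|\le k\,\sup_t\|P_0-P_1\|\,(\operatorname{len}P_0+\operatorname{len}P_1).$$

*Proof.* Differentiating $\mathcal L_PV=P'$ in $\theta$ and $\mathcal L_PQ=\partial_\theta P$ in $t$ gives
$$\mathcal L_P(\partial_\theta V-Q')=P'Q+QP'-(\partial_\theta P)V-V\partial_\theta P=[P,[V,Q]].$$
Hence $Z=\partial_\theta F-QF$ satisfies
$$Z'=VZ+(\partial_\theta V-Q'+[V,Q])F=VZ+2P\mathcal L_P^{-1}([V,Q])F.$$
Now integrate $(F^{-1}Z)'$, using $F^{-1}P=F^\top$ and the fact that $Q$ vanishes at both ends. This proves (5). The bound follows from $\|F\|^2\le k$ and $\|\mathcal T\|\le1$. ∎

### B.2 An upper bound on the holonomy

**Lemma 10.** *Let $\delta\le1\le n$. If an increasing path has $P_{\rm end}\preceq(1+\delta)I$ and length at most $n\delta$, then*
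$$\|\mathcal T(P)-P_{\rm end}^{-1/2}\|\le C\delta^2\log(2n).$$

*Proof.* We use two inequalities for symmetric matrices. If $Z=\mathcal L_PY$, then
$$\mathcal L_P(Y^2)=ZY+YZ-2YPY\preceq Z^2-Y^2,$$
so
$$\mathcal L_P^{-1}(Y^2)\preceq\mathcal L_P^{-1}(Z^2). \tag{6}$$
Also, Cauchy–Schwarz in the integral formula gives
$$|a^\top\mathcal L_P^{-1}(Y_1Y_2)b|^2\le\bigl(a^\top\mathcal L_P^{-1}(Y_1^2)a\bigr)\bigl(b^\top\mathcal L_P^{-1}(Y_2^2)b\bigr). \tag{7}$$

Parameterize the path on $[0,1]$ at constant speed. Let $P_j$ be its polygonal interpolation with mesh $h=2^{-j}$. The values of $P_0$ commute, so $\mathcal T(P_0)=P_{\rm end}^{-1/2}$. By Lemma 9, $\mathcal T(P_j)$ converges to the transport along the original path.

Now let $P=(1-\theta)P_j+\theta P_{j+1}$. On a mesh interval with increment $\Delta$, we have
$$\|\Delta\|\le\delta_j:=\delta\min\{1,n2^{-j}\},\qquad (1-\theta)\frac{\Delta}{h}\preceq P'\preceq\frac{2\Delta}{h},\qquad -\Delta\preceq\partial_\theta P\preceq\Delta.$$
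Therefore $(P')^2\preceq2\delta_jP'/h$ and $(\partial_\theta P)^2\preceq\delta_j\Delta\preceq\delta_jhP'/(1-\theta)$. By (6),
$$\mathcal L_P^{-1}(V^2)\preceq\frac{2\delta_j}{h}V,\qquad \mathcal L_P^{-1}(Q^2)\preceq\frac{\delta_jh}{1-\theta}V.$$
By (7),
$$|a^\top\mathcal L_P^{-1}([V,Q])b|\le3\delta_j(1-\theta)^{-1/2}\,|V^{1/2}a|\,|V^{1/2}b|.$$
Finally, $2\int F^\top VF\,dt=F(1)^\top F(1)-I\preceq\delta I$. Substituting in (5) and integrating in $\theta$ gives
$$\|\mathcal T(P_{j+1})-\mathcal T(P_j)\|\le C\delta\delta_j.$$
Summing over $j$ proves the lemma. ∎

### B.3 Spirals

**Lemma 11.** *Let $P_0\succeq I$, let $\Omega$ be skew-symmetric, and let $\gamma,T\ge0$. Suppose $\gamma P_0+[P_0,\Omega]\succeq0$. Define*
$$\widetilde\Omega=2P_0^{1/2}\mathcal L_{P_0}^{-1}(\Omega)P_0^{1/2},\qquad O=e^{-T\Omega}e^{T\widetilde\Omega}.$$
*For every $P_*\succeq e^{\gamma T}\|P_0\|I$, there is an increasing path ending at $P_*$ with $\mathcal T=O^\top P_*^{-1/2}$. Its length is at most $\|P_*\|(3+\gamma T+2T\|\Omega\|)$.*

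*Proof.* Move linearly from $I$ to $P_0$. Next follow $P(t)=e^{\gamma t}e^{-t\Omega}P_0e^{t\Omega}$ for $0\le t\le T$. Then move linearly to $e^{\gamma T}\|P_0\|I$, and from there to $P_*$. This path is increasing and obeys the length bound.

On each straight piece the values commute, so $P^{-1/2}F$ is constant. On the spiral, $V=e^{-t\Omega}V_0e^{t\Omega}$, where
$$\Omega+V_0=\tfrac\gamma2I+2P_0\mathcal L_{P_0}^{-1}(\Omega)=\tfrac\gamma2I+P_0^{1/2}\widetilde\Omega P_0^{-1/2}.$$
Thus $F(t)=e^{-t\Omega}e^{t(\Omega+V_0)}P_0^{1/2}=P(t)^{1/2}e^{-t\Omega}e^{t\widetilde\Omega}$. ∎

### B.4 A lower bound on the holonomy

**Lemma 12.** *Let $\varepsilon,\eta\in(0,1]$ and $\tau\ge0$. Put*
$$\beta=\log\Bigl(1+\frac{\varepsilon^4}{16+8\varepsilon^2}\Bigr)\in\Bigl[\frac{\varepsilon^4}{25},\frac{\varepsilon^4}{16}\Bigr].$$
*There is an increasing path ending at $(1+\varepsilon^2)I$, of dimension and length at most $(2e^\tau/(\varepsilon\eta))^C$, with $\mathcal T=(1+\varepsilon^2)^{-1/2}O^\top$. Here $O$ is orthogonal and has an eigenvalue within $\eta$ of $e^{i\beta\tau}$.*

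*Proof.* It suffices to achieve accuracy $C\eta$. We construct a spiral on a Hilbert space and then compress it.

**Step 1: The operators.** Let $b=1+\varepsilon^2/2$. On $L^2(1,b)$, let $P_0$ be multiplication by $k$. Let $\Omega$ have principal-value kernel $1/(\pi(k-l))$. Then $[P_0,\Omega]$ has constant kernel $1/\pi$, so it is positive semidefinite. The operator $\widetilde\Omega$ of Lemma 11 has kernel $2\sqrt{kl}/(\pi(k^2-l^2))$.

Define two increasing diffeomorphisms from $(1,b)$ to $\mathbb R$, and the associated unitaries:
$$x(k)=\log\frac{k-1}{b-k},\qquad \tilde x(k)=\log\frac{k^2-1}{b^2-k^2},$$
$$Uf=\sqrt{x'}\,f\circ x,\qquad \widetilde Uf=\sqrt{\tilde x'}\,f\circ\tilde x.$$
Direct substitution gives
$$\frac{\sqrt{x'(k)x'(l)}}{2\sinh\frac{x(k)-x(l)}2}=\frac1{k-l},$$
and the same expression with $\tilde x$ equals $2\sqrt{kl}/(k^2-l^2)$. Hence
$$\Omega=U\mathcal CU^*,\qquad \widetilde\Omega=\widetilde U\mathcal C\widetilde U^*,$$
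where $\mathcal C$ is convolution with $1/(2\pi\sinh(x/2))$. Its Fourier multiplier is $-i\tanh\pi\sigma$, so $\|\Omega\|,\|\widetilde\Omega\|\le1$.

We have $U^*\widetilde Uf=\sqrt{\psi'}f\circ\psi$, where
$$\psi(x)=x+\log\frac{k(x)+1}{k(x)+b},\qquad k(x)=\frac{1+be^x}{1+e^x}.$$
With $c_-=\log\frac2{1+b}$ and $c_+=\log\frac{1+b}{2b}$, it follows that
$$|\psi(x)-x|\le1,\qquad |\psi(x)-x-c_\pm|+|\psi'(x)-1|\le Ce^{\mp x},\qquad c_+-c_-=\beta. \tag{8}$$

**Step 2: A wave packet.** Complexify the spaces. Choose a unit vector $f$ whose Fourier transform is a fixed smooth bump rescaled to $[\tau-\eta,\tau+\eta]$. Put
$$f_t=e^{t\mathcal C}f,\qquad v=\pi\operatorname{sech}^2\pi\tau,\qquad t_0=\frac{1+\tau}{v\eta^2}.$$
On the support of $\hat f$, we have $|\pi\operatorname{sech}^2\pi\sigma-v|\le C\eta v$. Differentiating $\hat f_t$ in $\sigma$ gives
$$\|(x-tv)f_t\|_2\le C/\eta+C\eta|t|v.$$
Therefore $f_{\pm t_0}$ has norm at most $C\eta$ outside $\{\pm x\ge t_0v/2\}$.

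Also $\|f_t\|_\infty+\|\partial_xf_t\|_\infty\le C(1+\tau)$ and $(1+\tau)e^{-t_0v/2}\le2\eta^2$. Splitting the line at $\pm(t_0v/2-1)$ and using (8), we obtain in $L^2$
$$U^*\widetilde Uf_{\pm t_0}=f_{\pm t_0}(\cdot+c_\pm)+O(\eta)=e^{ic_\pm\tau}f_{\pm t_0}+O(\eta).$$
Set $u=\widetilde Uf_{-t_0}$ and $T=2t_0\le Ce^{C\tau}\eta^{-2}$. Then
$$e^{T\widetilde\Omega}u=\widetilde Uf_{t_0}=e^{ic_+\tau}e^{T\Omega}Uf_{-t_0}+O(\eta)=e^{i\beta\tau}e^{T\Omega}u+O(\eta). \tag{9}$$

**Step 3: Compression.** Let $N=\lceil8T/(\eta\varepsilon^2)\rceil$. Round $k$ down to a multiple of $1/N$ to obtain a multiplication operator $P_N$ with at most $N$ eigenvalues.

Apply its spectral projections to the real and imaginary parts of $e^{t\Omega}u$ and $e^{t\widetilde\Omega}u$, for $t\in[0,T]\cap N^{-1}\mathbb Z$. The resulting vectors span a real space of dimension at most $4N(NT+1)$. Its orthogonal projection $\Pi$ commutes with $P_N$, and both orbits stay within $1/N$ of its complexification for $0\le t\le T$.

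On this space, use $P_N$ and $\Omega_N=\Pi\Omega\Pi$ in Lemma 11. Since $\|P_N-P_0\|\le1/N$,
$$[P_N,\Omega_N]=\Pi[P_N,\Omega]\Pi\succeq-(2/N)I.$$
We may therefore take $\gamma=2/N$, and then $e^{\gamma T}b\le1+\varepsilon^2$.

The integral formula for $\mathcal L^{-1}$ gives $\widetilde\Omega_N=\Pi\widetilde\Omega\Pi+O(1/N)$. By Duhamel's formula, replacing $\Omega,\widetilde\Omega$ by $\Omega_N,\widetilde\Omega_N$ in (9) costs $O((T+1)/N)=O(\eta)$. Hence $Ou=e^{i\beta\tau}u+O(\eta)$. Since $O$ is normal, it has an eigenvalue within $C\eta$ of $e^{i\beta\tau}$. ∎

## Appendix C: Proofs for gradient flow

### C.1 Proof of Proposition 1

**Lemma 13 (Adding a faint feature).** *Let $(\Xi,\Sigma)$ have limit $A_0$, and put $K_0=I+\Xi\Xi^\top$. For $|\xi|\le1$, let $A_\mu$ be the limit for the problem $([\Xi,\xi],\Sigma\oplus\mu)$. Then*
$$\lim_{\mu\downarrow0}A_\mu=A_0\bigl(I-\mathcal L_{K_0}^{-1}(\xi\xi^\top)+O(|\xi|^4)\bigr),$$
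*where the implied constant depends only on $\|K_0\|$.*

*Proof.* Until the last paragraph, constants may depend on $(\Xi,\Sigma)$. Write $W=[W_1,w]$ and $e=w-\xi$, and fix a small $\zeta>0$.

At $\mu=0$, the flow is the original one with $w=0$. By continuous dependence, there is $T$ such that, for all small $\mu\le\zeta^2$,
$$\|A(T)-A_0\|+\|W_1(T)-\Xi\|+|w(T)|\le\zeta.$$
The risk is then at most $C\zeta^2$, so $\|W_1-\Xi\|\le C\zeta$ for all $t\ge T$.

Define $Z=(W_1-\Xi)\Sigma(I+W_1^\top W_1)+\mu ew^\top W_1$. Equation (2) becomes
$$W_1'=-KZ,$$
$$w'=-KZ(I+W_1^\top W_1)^{-1}W_1^\top w-\mu\bigl(1+w^\top(I+W_1W_1^\top)^{-1}w\bigr)Ke.$$
While $|e|\le2$, we have $\|W'\|\le C(\|Z\|+\mu|e|)$ and
$$Z'=-KZ\Sigma L_0+O(\zeta\|W'\|),\qquad L_0=I+\Xi^\top\Xi.$$
Let $z=\|ZL_0^{-1/2}\|_F$. Since $\operatorname{tr}(KZ\Sigma Z^\top)\ge cz^2$, for small $\zeta$ we get
$$z'\le-cz+C\zeta\mu|e|,\qquad |e|'\le-\mu|e|+Cz,\qquad z(T)\le C\zeta.$$
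For a large constant $C_2$ and small $\zeta$, these imply
$$(|e|+C_2z)'\le-\tfrac12\mu|e|-z\le-\tfrac12\mu(|e|+C_2z).$$
Thus $|e|+C_2z\le2e^{-\mu(t-T)/2}$ for all $t\ge T$. Integrating the inequality for $z$ gives $\int_T^\infty z\,dt\le C\zeta$.

In the slow time $s=\mu(t-T)$, the pair $(w,A)$ therefore solves
$$\dot w=-(1+w^\top K_0^{-1}w)(K_0+ww^\top)(w-\xi),\qquad \dot A=-A\dot ww^\top(K_0+ww^\top)^{-1}, \tag{10}$$
up to forcing of $L^1$ norm $O(\zeta)$. It starts within $\zeta$ of $(0,A_0)$, and its variation after time $s_1$ is at most $C(e^{-s_1/2}+\zeta)$. Apply Grönwall's inequality on $[0,s_1]$, and let $\mu\to0$, $\zeta\to0$ and $s_1\to\infty$ in that order. This shows that $A_\mu$ converges to the final value of $A$ in (10), started at $(0,A_0)$.

A time change removes the scalar factor in (10). Then $|w-\xi|\le|\xi|e^{-s}$, and Duhamel's formula gives
$$\dot w=K_0e^{-sK_0}\xi+O\bigl(|\xi|^3(1+s)e^{-s}\bigr).$$
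With $V_0=\mathcal L_{K_0}^{-1}(\xi\xi^\top)$,
$$\int_0^\infty\dot ww^\top(K_0+ww^\top)^{-1}ds=(\xi\xi^\top-K_0V_0)K_0^{-1}+O(|\xi|^4)=V_0+O(|\xi|^4).$$
The integrand has $L^1$ norm $O(|\xi|^2)$, so the higher terms in the solution for $A$ are $O(|\xi|^4)$. ∎

*Proof of Proposition 1.* Constants may depend on $P$ and $m$. Split $P$ into $N$ pieces of equal length. Write each increment as a sum of $m$ matrices $\xi\xi^\top$ with $|\xi|^2=O(1/N)$. The polygon through the partial sums has bounded length and is within $O(1/N)$ of $P$. By Lemma 9, its transport is $\mathcal T(P)+O(1/N)$.

Along an edge from $K_0$ to $K_0+\xi\xi^\top$, equation (3) multiplies $F^{-1}$ on the right by
$$I-\mathcal L_{K_0}^{-1}(\xi\xi^\top)+O(N^{-2}).$$
Starting from the zero target, append the columns $\xi$ in order, each with sufficiently small variance. By Lemma 13, each column multiplies $A^\infty$ by a factor of the same form. There are $mN$ factors, each of norm $1+O(1/N)$, so the total discrepancy is $O(1/N)$. ∎

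### C.2 Proof of Proposition 2

**Lemma 14 (Uniform estimates).** *If $\|\Xi\|\le\varepsilon$ and $\varepsilon$ is below an absolute constant, then for all $t>0$,*
$$\|D\|+\|W\|+t\|D\Sigma\|+t^{-1}\|W\Sigma^{-1}\|\le C\varepsilon.$$
*Consequently $\|D\Sigma^{1/2}\|\le C\varepsilon t^{-1/2}$ and $\|W\Sigma^{-1/2}\|\le C\varepsilon t^{1/2}$.*

*Proof.* Let
$$N=N(T)=\varepsilon+\sup_{0<t\le T}\bigl(\|D\|+t\|D\Sigma\|+t^{-1}\|W\Sigma^{-1}\|\bigr).$$
This is continuous in $T$, with $N(0+)\le3\varepsilon$, and $\|W\|\le N$. Suppose $N\le1/2$. By (2),
$$D(t)=-\Xi e^{-t\Sigma}-\int_0^t\mathcal N(s)e^{-(t-s)\Sigma}ds,\qquad \mathcal N=WW^\top D\Sigma+KD\Sigma W^\top W.$$
We have $\|\mathcal N(s)\|\le CN^3/s$ and $\|\mathcal N(s)\Sigma^{-1}\|\le CN^3$. The integrand is thus at most $CN^3\min\{1/s,1/(t-s)\}$. Hence $\|D\|$ and $t^{-1}\|W\Sigma^{-1}\|$ are at most $\varepsilon+CN^3$.

To bound $D\Sigma$, we freeze coefficients. Let $\mathcal A_tZ=K(t)Z\Lambda$, where $\Lambda=\Sigma L(t)$. The matrix $\Lambda$ is similar, through $L^{1/2}$, to a positive definite matrix. Therefore
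$$\mathcal A_te^{-x\mathcal A_t}Z=K\sum_{j\ge0}(-WW^\top)^jZ\,\frac{x^j\Lambda^{j+1}}{j!}e^{-x\Lambda}$$
has norm at most $C\|Z\|x^{-1}\sum_j(j+1)4^{-j}\le C\|Z\|/x$.

For $t/2\le s\le t$, we have $\|W'(s)\|\le CN/t$, so
$$\|(\mathcal A_t-\mathcal A_s)D(s)\|\le CN^3(t-s)/t^2.$$
Duhamel's formula on $[t/2,t]$ now gives
$$\|D(t)\Sigma\|\le\|\mathcal A_tD(t)\|\le C(\|D(t/2)\|+N^3)/t.$$
Altogether $N\le C\varepsilon+CN^3$, and continuity yields $N\le C\varepsilon$ for all $T$. The last two bounds follow by estimating $D\Sigma D^\top$ and $W\Sigma^{-1}W^\top$. ∎

*Proof of Proposition 2.* Let $P$ be the ridge path, let $F,V$ be as in (3), and write $\mathcal L=\mathcal L_{P(t)}$.

**Step 1: Identities.** Define
$$G=D\Sigma D^\top,\quad J=I+\Xi W^\top,\quad S=AJ^\top,\quad Y=J^{-\top}W,\quad H=DY^\top,\quad E=J^\top-P.$$
By Lemma 14, $J-I$ and $H$ are $O(\varepsilon^2)$. Since $K=J+DW^\top$, we have $I+H=KJ^{-1}$. Since $S=A+\Gamma_1\Xi^\top$, equation (1) gives $S'=A^{-\top}G$. Therefore
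$$S^\top S=(I+H)^{-1}J^\top,\qquad (S^\top S)'=JG+GJ^\top,\qquad (S^{-1})'=-(I+H^\top)GS^{-1}. \tag{11}$$
Next, $Y'=J^{-\top}W'(I-\Xi^\top Y)$ and $L(I-\Xi^\top Y)=I+D^\top Y$. With (2), these give
$$Y'=-(I+H^\top)D\Sigma(I+D^\top Y). \tag{12}$$
Finally,
$$P'=\Xi\Sigma(I+t\Sigma)^{-2}\Xi^\top,\qquad E=(W+tD\Sigma)(I+t\Sigma)^{-1}\Xi^\top.$$
Lemma 14 thus implies
$$E^\top E\preceq C\varepsilon^2tP',\qquad \|G\|+\|P'\|+\|V\|\le C\varepsilon^2/t. \tag{13}$$

We also have
$$\int_0^\infty(\|G\|+\|P'\|)\,dt\le Cn\varepsilon^2. \tag{14}$$
To see this, let $\lambda_\pm$ be the extreme eigenvalues of $\Sigma$. The integrand is at most $C\varepsilon^2\min\{\lambda_+,1/t,1/(\lambda_-t^2)\}$, which gives the bound with $1+\log\kappa$ in place of $n$. For the bound with $m$, use $\operatorname{tr}G\le\operatorname{tr}(S^\top S)'$ and the fact that both $S^\top S$ and $P$ run from $I$ to $I+\Xi\Xi^\top$. In particular, (14) proves the claim about length.

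**Step 2: Energies of vector paths.** For a bounded $C^1$ path $b:[0,\infty)\to\mathbb R^m$, put $b^x(t)=e^{-xP(t)}b(t)$. Let $\|f\|_*^2=\int_0^\infty|f|^2\,dt/t$, and define
$$\mathsf g(b)^2=\int b^\top Gb\,dt,\qquad \mathsf p(b)^2=\int b^\top P'b\,dt,\qquad \mathsf v(b)^2=\int b^\top Vb\,dt,\qquad \mathsf d(b)=\|tb'\|_*.$$
Note that $\mathsf v(b)^2=\int_0^\infty\mathsf p(b^x)^2dx$, so $\mathsf v(b^x)\le\mathsf v(b)$. By (13),
$$\|Eb\|_*+\|tP'b\|_*\le C\varepsilon\mathsf p(b),\qquad \|tGb\|_*\le C\varepsilon\mathsf g(b),\qquad \|tVb\|_*\le C\varepsilon\mathsf v(b). \tag{15}$$

To estimate $Hb$, set $h=\Sigma^{-1/2}Y^\top b$. Then $h(0)=0$ and $Hb=D\Sigma^{1/2}h$. By (12),
$$h'=-\bigl(I+\Sigma^{-1/2}Y^\top D\Sigma^{1/2}\bigr)\Sigma^{1/2}D^\top\bigl(b+D\Sigma^{1/2}h\bigr)+\Sigma^{-1/2}Y^\top b'.$$
Lemma 14 gives
$$|h'|\le2|G^{1/2}b|+C\varepsilon^2|h|/t+C\varepsilon\sqrt t\,|b'|.$$
Apply Hardy's inequality $\|h/t\|_{L^2(0,T)}\le2\|h'\|_{L^2(0,T)}$, absorb the middle term, and let $T\to\infty$. Since $|Hb|\le C\varepsilon t^{-1/2}|h|$, we obtain
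$$\|Hb\|_*\le C\varepsilon\bigl(\mathsf g(b)+\varepsilon\mathsf d(b)\bigr). \tag{16}$$

Assume $\mathsf d(b)<\infty$, and define
$$\mathsf N(b)=\sup_{x\ge0}\mathsf g(b^x)+\mathsf v(b)+\varepsilon^{-1}\mathsf d(b)+\varepsilon\sup_t|b|.$$
This is finite by (14). Differentiating the matrix exponential gives
$$(b^x)'=e^{-xP}b'-\int_0^xe^{-(x-y)P}P'b^y\,dy.$$
By (15),
$$\mathsf d(b^x)\le e^{-x}\mathsf d(b)+C\varepsilon\int_0^xe^{-(x-y)}\mathsf p(b^y)\,dy.$$
Thus $x\mapsto\mathsf d(b^x)$ has supremum and $L^2$ norm at most $C\varepsilon\mathsf N(b)$. In particular, $\mathsf N(b^x)\le C\mathsf N(b)$.

By (14), $\mathsf g(b^x)^2\le\min\{1,Cne^{-2x}\}\,\mathsf N(b)^2$. Hence
$$\int_0^\infty\mathsf g(b^x)^2dx\le C\log(2n)\,\mathsf N(b)^2. \tag{17}$$

**Step 3: The energies are comparable.** Let $Q=\mathcal L^{-1}(S^\top S-P)$. This symmetric matrix vanishes at $t=0$ and as $t\to\infty$. With $M=(I+H)^{-1}$, equation (11) gives $S^\top S-P=M(E-HP)$. Therefore
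$$Q=-MH+\mathcal L^{-1}(ME+PMH),$$
and
$$|Qb|\le C|Hb|+C\int_0^\infty e^{-x}\bigl(|Eb^x|+|Hb^x|\bigr)dx.$$
Apply this to $b$ and to each $b^y$. Minkowski's inequality and (15)–(17) give
$$\|Qb\|_*\le C\varepsilon\mathsf N(b),\qquad \int_0^\infty\|Qb^y\|_*^2\,dy\le C\varepsilon^2\log(2n)\,\mathsf N(b)^2. \tag{18}$$

Differentiating $\mathcal LQ=S^\top S-P$ and using (11), we find
$$Q'=G-V+\mathcal L^{-1}(E^\top G+GE-P'Q-QP').$$
Integrating $(b^\top Qb)'$ over $[0,\infty)$ therefore yields
$$\mathsf v(b)^2-\mathsf g(b)^2=2\int\langle b',Qb\rangle\,dt+2\iint\bigl(\langle Eb^x,Gb^x\rangle-\langle P'b^x,Qb^x\rangle\bigr)\,dx\,dt.$$
Use $|\int\langle f_1,f_2\rangle dt|\le\|f_1\|_*\|tf_2\|_*$, followed by Cauchy–Schwarz in $x$. By (15), (17) and (18),
$$|\mathsf v(b)^2-\mathsf g(b)^2|\le C\varepsilon^2\sqrt{\log(2n)}\,\mathsf N(b)^2\le C\sqrt{c_0}\,\mathsf N(b)^2.$$
Applying this to $b^x$ also gives $\mathsf g(b^x)^2\le\mathsf v(b)^2+C\sqrt{c_0}\,\mathsf N(b)^2$. For small $c_0$, we absorb the errors and conclude that
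$$\mathsf N(b)\le C\Bigl(\min\{\mathsf g(b),\mathsf v(b)\}+\varepsilon^{-1}\mathsf d(b)+\varepsilon\sup_t|b|\Bigr). \tag{19}$$

**Step 4: Pairing the evolutions.** For unit vectors $u_1,u_2$, let $r=S^{-1}u_1$ and $z=Fu_2$. Both paths are bounded by an absolute constant.

By (11) and (15), $\mathsf d(r)\le C\varepsilon\mathsf g(r)<\infty$. Also
$$\tfrac12(|r|^2)'=-r^\top Gr-\langle Hr,Gr\rangle,\qquad |r(\infty)|^2\ge(1+\varepsilon^2)^{-1}.$$
Hence (15) and (16) give $\mathsf g(r)^2\le\varepsilon^2/2+C\varepsilon^2\mathsf g(r)^2$, so $\mathsf g(r)\le\varepsilon$.

For $z$, equation (3) gives $\mathsf v(z)^2=(|z(\infty)|^2-1)/2\le\varepsilon^2/2$ and $\mathsf d(z)\le C\varepsilon^2$. By (19), $\mathsf N(r)+\mathsf N(z)\le C\varepsilon$.

Finally,
$$(z^\top r)'=z^\top Vr-z^\top Gr-\langle Hz,Gr\rangle.$$
The integral of its absolute value is at most $C\mathsf N(z)\mathsf N(r)\le C\varepsilon^2$. Therefore $\|F^\top S^{-1}-I\|\le C\varepsilon^2$ for all $t$. Since $F^\top=F^{-1}P$ and $S=AJ^\top$, with $P,J=I+O(\varepsilon^2)$, the proposition follows. ∎

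## Appendix D: Proofs of the main results

### D.1 Proof of Theorem 3

Write $A_*=O^\top P_*^{-1/2}$. Then $O\in SO(m)$ and $P_*\succeq9e^{20\pi/3}I$. In a suitable orthonormal basis, $O$ is a direct sum of planar rotations, together with a block $1$ if $m$ is odd.

On each plane, take
$$P_0=\begin{pmatrix}1&0\\0&9\end{pmatrix},\qquad \Omega=\begin{pmatrix}0&-\omega\\\omega&0\end{pmatrix},\qquad |\omega|\le\frac{5\pi}2.$$
On the remaining block, take $P_0=1$ and $\Omega=0$. Set $T=1$ and $\gamma=20\pi/3$. On each plane,
$$\gamma P_0+[P_0,\Omega]=\begin{pmatrix}\gamma&8\omega\\8\omega&9\gamma\end{pmatrix}\succeq0,\qquad \widetilde\Omega=\tfrac35\Omega.$$
The rotation in Lemma 11 is $e^{-2\Omega/5}$, whose angle can be any number in $[-\pi,\pi]$. We thus obtain an increasing path with $\mathcal T=A_*$, and Proposition 1 completes the proof. ∎

### D.2 Proof of Theorem 4

Apply Lemma 12 with $\tau=\pi/\beta$ and $\eta=\varepsilon^2/4$. The dimension is at most $\exp(C\varepsilon^{-4})$. We increase it to $m$ by taking a direct sum with a scalar path from $I$ to $(1+\varepsilon^2)I$.

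The matrix $I-\mathcal T$ has an eigenvalue of real part at least
$$1+(1+\varepsilon^2)^{-1/2}(1-\varepsilon^2/4)\ge2-3\varepsilon^2/4.$$
Proposition 1 and continuity of eigenvalues give the required problem, with $\Xi\Xi^\top=\varepsilon^2I$. An orthogonal change of input coordinates turns $\Xi$ into $\varepsilon[I,0]$ without affecting $\Gamma_2(t)$. ∎

### D.3 Proof of Theorem 5

**Upper bound.** If $\varepsilon^4\log(2n)>c_0$, use $\|\Gamma_2\|\le2$. Otherwise, apply Proposition 2, and apply Lemma 10 to the ridge path on $[0,t]$. This gives
$$\|A(t)-I\|\le C\varepsilon^2+C\varepsilon^4\log(2n)+\|P(t)^{-1/2}-I\|\le C(\varepsilon^2+\varepsilon^4\log n).$$

**Lower bound.** White inputs give $\rho(\Gamma_2^\infty)=1-(1+\varepsilon^2)^{-1/2}\ge c\min\{1,\varepsilon^2\}$. We may therefore assume that $\varepsilon$ is small and $\log n\ge C_1\varepsilon^{-2}$, for a large constant $C_1$.

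Replace $n$ by $\min\{n,\frac12e^{c_0\varepsilon^{-4}}\}$. For small $\varepsilon$, this preserves the last assumption and changes the claimed bound by at most a constant factor.

Apply Lemma 12 with $\eta=\varepsilon^2$ and $\tau=c_2\log n$. Choose $c_2$ small and then $C_1$ large, so that $\beta\tau\le1$ and the resulting path $P$ has dimension and length at most $M=n^{1/4}$.

Parameterize $P$ at constant speed on $[0,N]$, where $N=\lfloor n\rfloor$, and extend it by constants to $\mathbb R$. Define
$$\Delta_j=P(j)-P(j-1),\qquad \Xi=[\Delta_1^{1/2},\dots,\Delta_N^{1/2}],\qquad \Sigma=\bigoplus_{j=1}^Ne^{-j}I.$$
Then $\Xi\Xi^\top=\varepsilon^2I$, and the condition number is $e^{N-1}\le\kappa$.

At time $t=e^u$, the ridge path equals $I+\sum_j\Delta_j(1+e^{j-u})^{-1}$. It is within $CM/N$ of $P(u)$ and has length at most $M$. By Lemma 9, the two transports differ by at most $CM^2/N\le C\varepsilon^2$. Proposition 2 now gives $\|A^\infty-O^\top\|\le C\varepsilon^2$.

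By (2), $A^\infty$ is a multiple of an orthogonal matrix, so $\Gamma_2^\infty$ is normal. Hence
$$\rho(\Gamma_2^\infty)=\|I-A^\infty\|\ge|1-e^{i\beta\tau}|-C\varepsilon^2\ge c\,\varepsilon^4\log n,$$
provided $C_1$ is large enough. Appending zero rows to $\Xi$ raises the state dimension to $m$ and only appends a zero block to $\Gamma_2$. ∎

### D.4 Proof of Corollary 7

Dandapanthula and Ramdas (2025, Appendix B) prove the following tail bounds. Gradient flow is within $Ce^{-ct}$ of its limit at time $t$. Gradient descent with step size $\alpha\le\alpha_0$ is within $Ce^{-c\alpha j}$ of its limit after $j$ steps. Their explicit constants $C,c,\alpha_0$ are locally uniform in the target, the positive definite covariance and the invertible initialization.

On a fixed time interval, gradient descent converges to the original flow as the step size and the perturbations tend to zero. The tail bounds then show that the limits converge as well. The claim follows from continuity of the spectral radius. ∎

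### D.5 Proof of Proposition 8

Since $AW=\Gamma_1$, the JFB flow satisfies $A'A^\top+\Gamma_1'\Gamma_1^\top=0$. Hence $AA^\top+\Gamma_1\Gamma_1^\top=I$, as for the exact flow.

The matrix $S=A+\Gamma_1\Xi^\top$ satisfies $S(0)=I$ and $S'=D\Sigma D^\top$. Thus $S$ is symmetric, $S\succeq I$, and
$$\sigma_{\min}(A)\ge1-\|\Gamma_1\|\,\|\Xi\|\ge1-\|\Xi\|>0.$$
The trajectory stays in a compact set on which the vector field is smooth, so it exists for all time.

Since $(\operatorname{tr}S)'=R$ and $S$ is bounded, $R$ is integrable. It is also Lipschitz in time, so $R\to0$ and $W\to\Xi$. With $J=I+\Xi W^\top$,
$$S^2=S^\top S=JK^{-1}J^\top\to I+\Xi\Xi^\top.$$
Therefore $S\to(I+\Xi\Xi^\top)^{1/2}$ and $A=SJ^{-\top}\to(I+\Xi\Xi^\top)^{-1/2}$. ∎
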